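# A sharp limit on the number of parameters for a definite Hessian in background-subtracted fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical background subtraction requires negative event weights, so the Hessian matrix of a weighted fit need not be definite. This paper determines how many parameters $N_P$ are compatible with a definite Hessian at the true parameter values, for fits in which each event contributes a semidefinite matrix of rank at most $k$. The limit is $kK$, where $K=\sum_e(1-B_e^2)$ and $B_e$ is the Bhattacharyya coefficient between the data and background distributions of the discriminating variable for event $e$. If $N_P$ exceeds $kK$ by a fixed factor, definiteness has probability exponentially small in $N_P/k$. This holds for every configuration of the control variables and for all weights that cancel the background in expectation, provided the background fraction is bounded below and the weights are bounded relative to their root mean square. Explicit square-root weights attain the limit on Gaussian configurations, whereas *sWeights* can fall short by an arbitrarily large factor. For a bounded signal-to-background shape ratio and small constant purity, $K\simeq Z^2/4$, where $Z$ is the expected significance of the signal.

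## 1 Introduction

Many measurements in particle physics remove background by weighting each event with a function of a *discriminating variable*, such as a reconstructed mass, and then fitting a signal model to the *control variables* [1–3]. Langenbruch [4] derived the asymptotic covariance matrix of such fits, including the effect of estimating the weights. That derivation keeps the number of parameters fixed, so that the weighted Hessian converges to its expectation, which is definite.

With many parameters this step can fail. Positive weights, such as acceptance corrections, preserve the concavity of a logarithmic likelihood. Negative weights do not, and they are known to make the loss of flexible machine learning models diverge [5]. One may hope to avoid the problem through better weights or a better parametrisation. This paper finds the limit of what either can achieve, for models in which each event contributes a semidefinite curvature of bounded rank.

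The *sWeights*, and their generalisation to custom orthogonal weight functions [6, 7], were designed to minimise a variance. To the author's knowledge, no corresponding limit on the number of parameters has been given. The closest results are in random matrix theory:

- For given weights, Gaussian vectors and dimension proportional to the sample size, the threshold for definiteness can be read off from the Marchenko–Pastur law with signed weights [8, 9].
- For general sums of independent matrices, comparison inequalities give sufficient conditions for definiteness [10]. Two-sided estimates [11, 12] become sharp when the individual terms are small and suitably spread out.
- Reis and Rothvoss [13] show that a sum of $n\times n$ positive semidefinite matrices with uniformly random signs is positive semidefinite with probability at least $e^{-2n}$.

The main result below is an upper bound on the probability of definiteness, with a sharp threshold. It makes no assumption on the distribution, size or incoherence of the individual matrices, and it does not require the number of parameters to be proportional to the number of events. The starting point, a leave-one-out identity combined with convexity, was used by Mourtada [14] for distribution-free bounds in unweighted least squares. The optimisation over weights resembles the optimisation of spectral methods for Gaussian phase retrieval [15].

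The bound is stated in Sec. 2. Section 3 constructs weights that attain it and compares them with *sWeights*. Three examples are evaluated in Sec. 4, and Sec. 5 concludes. The proofs are given in Apps. A–C.

## 2 The weighted Hessian and background subtraction

A weighted fit maximises $\sum_{e=1}^N w_e\ln\mathcal P(x_e;\lambda)$ over $N_P$ parameters $\lambda$. Its negative Hessian at the true value $\lambda_0$ is

$$
H(w)=\sum_{e=1}^N w_eA_e,\qquad A_e=-\frac{\partial^2\ln\mathcal P(x_e;\lambda)}{\partial\lambda\,\partial\lambda^T}\bigg|_{\lambda_0}. \tag{1}
$$

The collection $(A_e)$ is called the *design*. Each $A_e$ is assumed to be positive semidefinite with rank at most $k$. The case $k=1$ includes the following models.

(a) **Linear regression** with Gaussian errors of unit variance and regressors $v_e$, where $A_e=v_ev_e^T$. The logarithmic likelihood is quadratic. It has a unique maximum exactly when $H$ is positive definite ($H\succ0$), and it is unbounded above when $H$ has a negative eigenvalue.

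(b) **Densities linear in the parameters**, $\mathcal P=\phi_0+\lambda\cdot\phi$, where $A_e=\phi\phi^T/\mathcal P^2$ evaluated at $x_e$. The angular distribution in Sec. 4.1 of Ref. [4] has this form after reparametrisation.

(c) **Logistic and Poisson regression** with the canonical link.

In what follows, the control variables that determine the design and the weight functions are held fixed. The discriminating variables $y_e$ are then independent, with densities $f_e$. Let $b_e$ be the density that $y_e$ would have if event $e$ were background. In the *sPlot* setting,

$$
b_e=\mathcal P_{\rm b},\qquad f_e=z_e\mathcal P_{\rm s}+(1-z_e)\mathcal P_{\rm b}, \tag{2}
$$

where $z_e$ is the signal purity at the given control variables. This form is not required for the bound. Each event may have its own weight function $w_e(y)$, subject to

$$
\int w_eb_e\,\mathrm dy=0. \tag{3}
$$

Equation 3 is the condition that makes the background drop out of the expected estimating equation, whatever its distribution in the control variables. It holds for *sWeights*, sideband subtraction and custom orthogonal weight functions.

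### 2.1 A bound on the number of parameters

Define

$$
B_e=\int\sqrt{f_eb_e}\,\mathrm dy,\qquad K=\sum_{e=1}^N\left(1-B_e^2\right). \tag{4}
$$

Two regularity conditions are needed, with constants $0<\beta\le1$ and $L\ge1$:

$$
f_e\ge\beta\,b_e,\qquad 0<\|w_e\|_\infty\le L\sigma_e<\infty,\qquad\text{where }\ \sigma_e^2=\int w_e^2b_e\,\mathrm dy. \tag{5}
$$

They exclude weights that satisfy Eq. 3 only through negative values that are almost never observed.

**Theorem 1.** *Let $A_1,\dots,A_N$ be any positive semidefinite $N_P\times N_P$ matrices of rank at most $k$ with $\sum_eA_e\succ0$. Let the $y_e$ be independent with densities $f_e$, and let the probability densities $b_e$ and the functions $w_e$ satisfy Eqs. 3 and 5. Suppose that*

$$
kK\le(1-\varepsilon)N_P
$$

*for some $0<\varepsilon\le1$, and put $\rho=10^{-9}\beta^2L^{-10}\varepsilon^6N_P/k$. Then, with probability at least $1-e^{-\rho}$, the matrix $H(\hat w)$ has a negative eigenvalue simultaneously for all $\hat w\in\mathbb R^N$ with*

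$$
\sum_e\frac{\left(\hat w_e-w_e(y_e)\right)^2}{\|w_e\|_\infty^2}\le\rho. \tag{6}
$$

If $\sum_eA_e$ is singular then so is $H$, so that case needs no bound.

The freedom in Eq. 6 covers weights estimated from the same sample, as in Ref. [4]. Estimation errors that are uniformly of order $N^{-1/2}\|w_e\|_\infty$ contribute $\mathcal O(1)$ to the left-hand side, while $\rho$ grows linearly with $N_P/k$.

The order $N_P/k$ of the exponent cannot be improved. For $N=N_P/k$ matrices of rank $k$ with orthogonal ranges, $H\succ0$ has probability $\prod_e\Pr(w_e>0)$. The prefactor in $\rho$ has not been optimised and is too small to give useful probabilities at typical sample sizes. The content of the theorem is the location of the threshold.

### 2.2 Origin of the bound

For $a>-1$ and any real $h$,

$$
h^2+a(1-h)^2-\frac{a}{1+a}=\frac{\left(h-a(1-h)\right)^2}{1+a}\ge0. \tag{7}
$$

The function $h_e=1-B_e\sqrt{b_e/f_e}$ satisfies

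$$
E(h_e)=E(h_e^2)=1-B_e^2,\qquad E\left(w_e(1-h_e)^2\right)=B_e^2\int w_eb_e\,\mathrm dy=0. \tag{8}
$$

These relations suggest the threshold as follows. Take $A_e=v_ev_e^T$, and pretend that $H$ and all the matrices $H_{-e}$ with one event removed are always positive definite. With $c_e=v_e^TH_{-e}^{-1}v_e$, the Sherman–Morrison formula gives

$$
N_P=\operatorname{tr}(H^{-1}H)=\sum_e\frac{c_ew_e}{1+c_ew_e}.
$$

Since $c_e$ does not depend on $y_e$, Eqs. 7 and 8 bound the expectation of the right-hand side by $K$.

This is only a motivation. The terms have poles, and conditioning on definiteness destroys independence. The proof in App. A replaces $H^{-1}$ by a truncated inverse and controls the resulting error for an arbitrary design.

## 3 Event weights that attain the bound

### 3.1 Square-root weights

Equality in Eq. 7 requires $a=h/(1-h)$. For $b_e>0$ this singles out the weights

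$$
w_e^*(y)=\frac1{B_e}\sqrt{\frac{f_e(y)}{b_e(y)}}-1, \tag{9}
$$

which satisfy Eq. 3. A design is called *Gaussian* if $A_e=v_ev_e^T$, with independent standard Gaussian vectors $v_e$ that are also independent of the $y_e$.

**Theorem 2.** *Let $f_e\ge\beta b_e>0$ and $N_P\le(1-\varepsilon)K$ with $\varepsilon>0$. For the Gaussian design and the weights of Eq. 9,*

$$
\Pr(H\succ0)\ge1-2\exp\left(-\sqrt\beta\,\varepsilon^2K/32\right).
$$

By averaging, some fixed design achieves the same probability. Replacing each $A_e$ by $A_e\otimes I_k$ multiplies both the rank and the number of parameters by $k$ without affecting definiteness.

The square-root weights belong to the class covered by Theorem 1. Suppose that Eq. 2 holds with $0<z_e\le1-\beta$, and that

$$
R=\sup\frac{\mathcal P_{\rm s}}{\mathcal P_{\rm b}}<\infty,\qquad D^2=\int\frac{\mathcal P_{\rm s}^2}{\mathcal P_{\rm b}}\,\mathrm dy-1>0. \tag{10}
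$$

The difference between two values of $\sqrt{f_e/b_e}$ equals the corresponding difference of $\mathcal P_{\rm s}/\mathcal P_{\rm b}$ times a factor between $z_e/(2\sqrt R)$ and $z_e/(2\sqrt\beta)$. Hence Eq. 5 holds with $L=R^{3/2}/(D\sqrt\beta)$, however small the purities are. The threshold $kK$ is therefore sharp for every fixed $k$, including the low-purity regime $1\ll K\ll N$.

### 3.2 The threshold for a given weight function

Let the $y_e$ now share one density $f$. For a bounded function $w$ with $E(w)>0$ and $\Pr(w<0)>0$, define

$$
F(t)=E\left(\frac{tw}{1+tw}\right),\qquad \gamma(w)=\sup_{0<t<t_{\max}}F(t),\qquad t_{\max}=\frac1{|\operatorname{ess\,inf}w|}. \tag{11}
$$

**Theorem 3.** *Fix $f$ and $w$ as above, let $k=1$, and let $N\to\infty$ with $N_P/N\to\gamma$. Let $\hat w_e$ be any data-dependent weights with $\max_e|\hat w_e-w(y_e)|\to0$ in probability.*

*(a) If $\gamma>\gamma(w)$, then $\Pr(H(\hat w)\succ0)\to0$ for every sequence of fixed designs.*

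*(b) If $\gamma<\gamma(w)$, then $\Pr(H(\hat w)\succ0)\to1$ for the Gaussian design.*

Part (b) is the classical threshold [8, 9] and is included for comparison. Part (a) shows that no design has a higher threshold than the Gaussian one, for any such weight function.

Now take Eq. 2 with constant purity $0<z<1$ and $\mathcal P_{\rm b}>0$, and drop the index $e$. If $w$ satisfies Eq. 3, then Eqs. 7 and 8 give

$$
1-B^2-F(t)=E\left(\frac{\left(h-tw(1-h)\right)^2}{1+tw}\right).
$$

Thus $\gamma(w)\le1-B^2$. If equality holds, a convergent maximising sequence of $t$ gives $h=tw(1-h)$ in the limit, so $w$ is proportional to $w^*$.

The *sWeight* is a linear combination of $\mathcal P_{\rm s}/f$ and $\mathcal P_{\rm b}/f$ that satisfies Eq. 3. Up to a positive factor it is therefore

$$
w_{\rm s}=1-c\,\frac{\mathcal P_{\rm b}}{f},\qquad \frac1c=\int\frac{\mathcal P_{\rm b}^2}{f}\,\mathrm dy. \tag{12}
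$$

As a function of $\sqrt{f/\mathcal P_{\rm b}}$, the weight $w_{\rm s}$ is strictly concave while $w^*$ is affine. The *sWeights* thus have a strictly lower threshold whenever $\mathcal P_{\rm s}/\mathcal P_{\rm b}$ takes more than two values.

Since $E(w_{\rm s})=E(w_{\rm s}^2)=1-c$, Kish's effective sample size [16] is $N_{\rm eff}=N(1-c)$. Hölder's inequality gives $1=\int\mathcal P_{\rm b}\,\mathrm dy\le B^{2/3}c^{-1/3}$, and hence $K\le N_{\rm eff}$.

### 3.3 Several background shapes

Custom orthogonal weight functions [6] must cancel every member of a finite-dimensional linear space $\mathcal B$ of background shapes. Assume that these shapes and $f>0$ are continuous on a compact window. Let $b^*$ maximise $\int\sqrt{fb}\,\mathrm dy$ among the probability densities $b\in\mathcal B$, with maximum $B_*<1$, and assume that $b^*$ is strictly positive.

For $g\in\mathcal B$, stationarity in the direction $g-b^*\int g\,\mathrm dy$ gives

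$$
\int\sqrt{f/b^*}\;g\,\mathrm dy=B_*\int g\,\mathrm dy.
$$

The square-root weight built from $b^*$ therefore cancels all of $\mathcal B$. Conversely, every weight that cancels $\mathcal B$ satisfies Eq. 3 with $b_e=b^*$. Theorems 1 and 2 then show that the sharp threshold is $kN(1-B_*^2)$. It is set by the density in $\mathcal B$ that is closest to the data density in Hellinger distance.

## 4 Examples

All three examples have $k=1$ and constant purity. The quoted numbers are evaluations of the asymptotic thresholds.

### 4.1 Sideband subtraction

Let $y$ record only whether an event lies in the signal window or in the sideband. The window is expected to contain $N_{\rm s}$ signal and $N_{\rm b}$ background events, and the sideband $\tau N_{\rm b}$ background events. For two-point distributions, $1-B^2=(\sqrt{f_1b_2}-\sqrt{f_2b_1})^2$, where the indices label the two regions. This gives

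$$
K=\frac{\tau}{1+\tau}\left(\sqrt{N_{\rm s}+N_{\rm b}}-\sqrt{N_{\rm b}}\right)^2. \tag{13}
$$

For $N_{\rm s}=N_{\rm b}=1000$ and $\tau=1$, the result is $K\approx86$, compared with $N_{\rm eff}\approx333$.

### 4.2 A peak on a smooth background

The mass model in App. F of Ref. [4] is a Gaussian peak of width $23\,\mathrm{MeV}/c^2$, centred in a window of $200\,\mathrm{MeV}/c^2$, with a flat background and $z=1/2$. Numerical integration gives $K\approx0.080N$ and $N_{\rm eff}\approx0.26N$.

For any shapes satisfying Eq. 10, let $Z^2=2N\int f\ln(f/\mathcal P_{\rm b})\,\mathrm dy$ be the squared expected significance [17]. Expanding in $z$ shows that $Z^2$, $N_{\rm eff}$ and $4K$ all equal $Nz^2D^2(1+\mathcal O(z))$. Therefore

$$
K=\frac{Z^2}{4}\left(1+\mathcal O(z)\right). \tag{14}
$$

At low purity and large $N_P$, a definite Hessian thus requires a significance of about $2\sqrt{N_P}$. In this limit *sWeights* are optimal to leading order, since Eq. 12 gives $F(1/2)=(1-c)/4+\mathcal O(z^3)$.

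### 4.3 A sample of high purity

Take $\mathcal P_{\rm b}=1$ and $\mathcal P_{\rm s}=2y$ on $[0,1]$, with $z=1-\beta$. Then $f=\beta+2zy$ and $1/c=\ln(1+2z/\beta)/(2z)$. The smallest value of $w_{\rm s}$ is $1-c/\beta$. Using $F(t)\le tE(w)$, one finds for $\beta\to0$

$$
\gamma(w_{\rm s})\le\frac{\beta(1-c)}{c-\beta}\sim\frac\beta2\ln\frac1\beta\to0,\qquad \gamma(w^*)=1-B^2\to\frac19. \tag{15}
$$

The threshold for *sWeights* tends to zero as the sample becomes purer, because rare events receive very large negative weights. The square-root weights never fall below $-1$. At 99% purity, $\gamma(w_{\rm s})<0.018$ while $\gamma(w^*)\approx0.107$.

## 5 Conclusions

For fits with semidefinite per-event curvature of rank at most $k$, and under the regularity conditions of Eq. 5, weights that cancel the background in expectation cannot keep the Hessian definite beyond $(1+o(1))kK$ parameters. No configuration of the control variables avoids this limit, and square-root weights reach it on Gaussian designs. This restricts how far the expansion underlying Ref. [4] can be extended to many parameters.

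For quadratic logarithmic likelihoods, exceeding the limit means that the fit has no maximum. For other models the result concerns the curvature at the true parameters, and a local maximum elsewhere is not excluded. The bound does not apply to penalised fits, deliberately biased weights or fits that model the background explicitly. Definiteness below the threshold also does not by itself guarantee correct coverage.

## A Proof of the bound for arbitrary designs

This appendix proves Theorem 1. Write $p=N_P$. Absorbing $\|w_e\|_\infty$ into $A_e$, one may assume $\|w_e\|_\infty=1$ and $\sigma_e\ge1/L$. Set

$$
r=\frac{\varepsilon^2}{256L^4},\qquad m_*=\frac1{8L^2}.
$$

### A.1 Normalisation of the design

The first step is a change of basis of the type introduced by Lewis [18]. For $m\in[0,\infty)^N$ let $M=\sum_em_eA_e$, and maximise

$$
\ln\det M-\frac{k}{2r}\sum_em_e^2.
$$

A maximum with $M\succ0$ exists because $\sum_eA_e\succ0$ and the quadratic term dominates at infinity. At the maximum,

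$$
\operatorname{tr}(M^{-1}A_e)=km_e/r.
$$

This also holds if $m_e=0$, since the left-hand side is then both non-positive and non-negative. Multiplying by $m_e$ and summing gives $k\sum_em_e^2=rp$.

At most $rp/(km_*^2)$ events have $m_e>m_*$. The common kernel of their matrices has dimension

$$
p'\ge p-rp/m_*^2=\left(1-\varepsilon^2/4\right)p. \tag{16}
$$

Restrict all quadratic forms to this subspace, use a basis orthonormal for $M$, and discard the events whose restricted form vanishes. Restriction preserves positive semidefiniteness, and discarding events cannot increase $K$ or the left-hand side of Eq. 6. From now on $A_e$ and $H$ denote the restricted matrices. They satisfy

$$
\sum_em_eA_e=I,\qquad 0<m_e\le m_*,\qquad \operatorname{tr}A_e\le\frac{km_e}{r},\qquad k\sum_em_e^2\le rp. \tag{17}
$$

For real numbers $a_e$, use $2a_ea_j\le a_e^2m_j/m_e+a_j^2m_e/m_j$ and $\operatorname{tr}(A_eA_j)\ge0$ to bound the Frobenius norm:

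$$
\Big\|\sum_ea_eA_e\Big\|_F^2\le\sum_{e,j}a_e^2\frac{m_j}{m_e}\operatorname{tr}(A_eA_j)=\sum_ea_e^2\frac{\operatorname{tr}A_e}{m_e}\le\frac kr\sum_ea_e^2. \tag{18}
$$

The adjoint map has the same norm, so every symmetric matrix $Y$ satisfies

$$
\sum_e\left(\operatorname{tr}A_eY\right)^2\le\frac kr\|Y\|_F^2. \tag{19}
$$

### A.2 Size of the negative eigenvalues

Let $w=(w_e(y_e))_e$, and let $S$ be the sum of the squares of the negative eigenvalues of $H(w)$. This is the squared Frobenius distance from $H(w)$ to the positive semidefinite matrices. With the closed convex cone $\mathcal C=\{a:H(a)\succeq0\}$, Eq. 18 gives

$$
S\le\frac kr\operatorname{dist}(w,\mathcal C)^2.
$$

Talagrand's inequality [19] is used in the following form. If $w$ has independent coordinates in $[-1,1]$ and $\mathcal D$ is a non-empty closed convex set, then

$$
\Pr(w\in\mathcal D)\;E\exp\left(\operatorname{dist}(w,\mathcal D)^2/16\right)\le1.
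$$

Suppose that Theorem 1 fails. Then $\mathcal D=\{a:\operatorname{dist}(a,\mathcal C)\le\sqrt\rho\}$ has probability greater than $e^{-\rho}$. Jensen's inequality gives $E\operatorname{dist}(w,\mathcal D)^2\le16\rho$. Since $\operatorname{dist}(w,\mathcal C)\le\sqrt\rho+\operatorname{dist}(w,\mathcal D)$, it follows that

$$
E(S)\le25k\rho/r. \tag{20}
$$

The remaining steps contradict Eq. 20.

### A.3 Contribution of a single event

Let $\varphi(g)=1/\max(g,1)$. For a symmetric matrix $G$, let $\Pi(G)$ project onto its eigenspaces with eigenvalue below 1.

**Lemma 1.** *Let $G(u)=G_0+uA$, with $G_0$ symmetric and $A\succeq0$ of rank at most $k$. Define*

$$
q(u)=\frac1k\operatorname{tr}\left[A\,\varphi(G(u))\right],\qquad n(u)=\frac1k\operatorname{tr}\left[A\,\Pi(G(u))\right].
$$

*Then $n$ is non-increasing, and for all real $u$ and $h$,*

$$
u\,q(u)\le h^2+u\,q(0)(1-h)^2+|uh(2-h)|\;n(\min(u,0)). \tag{21}
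$$

*Proof.* Fix $s>0$. Let $\xi_i$ and $\xi_j'$ be orthonormal eigenbases of $G(u)$ and $G(u+s)$, with eigenvalues $g_i$ and $g_j'$. Then $(g_j'-g_i)\,\xi_i\cdot\xi_j'=s\,\xi_i^TA\xi_j'$. For any function $\psi$ this gives

$$
\operatorname{tr}A\left[\psi(G(u))-\psi(G(u+s))\right]=\frac1s\sum_{i,j}\left(\psi(g_i)-\psi(g_j')\right)(g_j'-g_i)(\xi_i\cdot\xi_j')^2.
$$

If $\psi$ is non-increasing, every term is non-negative. Hence $q$ and $n$ are non-increasing.

Take $\psi=\varphi$ and keep only the terms with $g_i,g_j'\ge1$. Each of these contributes $s(\xi_i^TA\xi_j')^2/(g_ig_j')$. With

$$
T(u)=\varphi(G(u))-\Pi(G(u))=\sum_{g_i\ge1}\xi_i\xi_i^T/g_i,
$$

the result is

$$
k\left(q(u)-q(u+s)\right)\ge s\operatorname{tr}\left[AT(u)AT(u+s)\right].
$$

The ordered eigenvalues are continuous and non-decreasing in $u$. For small $s>0$, those that were at least 1 remain so, and the others stay a fixed distance below 1. Thus $T(u+s)\to T(u)$ as $s\downarrow0$.

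The matrix $A^{1/2}TA^{1/2}$ has rank at most $k$ and trace $k(q-n)$, so $\operatorname{tr}(ATAT)\ge k(q-n)^2$. The upper right derivative of the continuous function $q$ therefore obeys

$$
D^+q\le-(q-n)^2. \tag{22}
$$

Now fix $u$, and let $u_-=\min(u,0)$ and $u_+=\max(u,0)$. Put $\nu=\min(n(u_-),q(u_+))$ and $\alpha=q-\nu$, which is non-negative on $[u_-,u_+]$.

If $\alpha(u_+)>0$, then $\nu=n(u_-)$, and so $0<\alpha\le q-n$ on this interval. By Eq. 22 the lower right derivative of $1/\alpha$ is at least 1. Hence $1/\alpha(u_+)-1/\alpha(u_-)\ge|u|$, that is,

$$
\alpha(u_-)-\alpha(u_+)\ge|u|\,\alpha(u_-)\alpha(u_+).
$$

The last inequality is trivially true if $\alpha(u_+)=0$. Multiplying it by $|u|$ gives, for either sign of $u$,

$$
\left(1+u\alpha(0)\right)\left(1-u\alpha(u)\right)\ge1.
$$

One factor is at least 1, so both are positive. Equation 7 then yields

$$
u\alpha(u)\le\frac{u\alpha(0)}{1+u\alpha(0)}\le h^2+u\alpha(0)(1-h)^2.
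$$

Substituting $\alpha=q-\nu$ leaves the extra term $u\nu h(2-h)$ on the right. Since $0\le\nu\le n(u_-)$, Eq. 21 follows. ∎

### A.4 Sum over events

Let $u_e=w_e+2m_e$ and $G=\sum_eu_eA_e=H+2I$. Define $q_e=\operatorname{tr}[A_e\varphi(G)]/k$ and $n_e=\operatorname{tr}[A_e\Pi(G)]/k$.

An eigenvalue $g<1$ of $G$ contributes $(g-2)^2$ to $S$. This exceeds 1 and is at least $4(1-g)$. Using Eq. 19 with $Y=\Pi(G)$ for the second inequality,

$$
k\sum_eu_eq_e=\sum_i\min(g_i,1)\ge p'-\frac S4,\qquad \sum_en_e^2\le\frac{S}{kr}. \tag{23}
$$

The shifted weights no longer cancel $b_e$, but they do cancel

$$
b_e'=b_e\left(1-\frac{2m_ew_e}{\sigma_e^2}\right).
$$

Indeed $2m_e/\sigma_e^2\le1/4$, so Eq. 3 shows that $b_e'$ is a probability density with $b_e'\le\frac54b_e$ and $\int u_eb_e'\,\mathrm dy=0$. Put

$$
B_e'=\int\sqrt{f_eb_e'}\,\mathrm dy,\qquad h_e'=1-B_e'\sqrt{b_e'/f_e},\qquad K'=\sum_eE(h_e'^2).
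$$

Four properties are needed.

(i) As in Eq. 8, $E\left(u_e(1-h_e')^2\right)=0$.

(ii) From $|u_e|\le5/4$ and $|2-h_e'|\le1+\sqrt{5/(4\beta)}$, one has $|u_e(2-h_e')|\le3/\sqrt\beta$.

(iii) In $L^2(\mathrm dy)$, the function $B_e'\sqrt{b_e'}$ is the multiple of $\sqrt{b_e'}$ closest to $\sqrt{f_e}$. Using $|1-\sqrt{1-x}|\le|x|$,

$$
\sqrt{E(h_e'^2)}\le\big\|\sqrt{f_e}-B_e\sqrt{b_e'}\big\|_2\le\sqrt{1-B_e^2}+\big\|\sqrt{b_e}-\sqrt{b_e'}\big\|_2\le\sqrt{1-B_e^2}+2Lm_e.
$$

The triangle inequality, Eq. 17 and $2L\sqrt r\le\varepsilon/8$ then give

$$
kK'\le p\left(\sqrt{1-\varepsilon}+\frac\varepsilon8\right)^2\le p\left(1-\frac{47}{64}\varepsilon\right). \tag{24}
$$

(iv) Under $b_e$, the negative part of $w_e$ has mean $\frac12\int|w_e|b_e\,\mathrm dy\ge\sigma_e^2/2\ge1/(2L^2)$. It is bounded by $2m_e+\mathbf 1(u_e\le0)$, and $2m_e\le1/(4L^2)$. Since $f_e\ge\beta b_e$, it follows that $\Pr(u_e\le0)\ge\beta/(4L^2)$. Every non-negative, non-increasing function $n$ therefore satisfies

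$$
E\left(n(\min(u_e,0))^2\right)\le E\left(n(u_e)^2\mid u_e\le0\right)\le\frac{4L^2}{\beta}E\left(n(u_e)^2\right).
$$

Apply Lemma 1 with $G_0=G-u_eA_e$, $u=u_e$ and $h=h_e'$, and average over $y_e$ with the other events fixed. The number $q(0)$ does not depend on $y_e$, so the middle term of Eq. 21 vanishes by (i). Average over the other events and sum over $e$. Properties (ii) and (iv) and the Cauchy–Schwarz inequality give

$$
E\sum_eu_eq_e\le K'+\frac{6L}{\beta}\sqrt{K'\,E\sum_en_e^2}.
$$

Combining this with Eqs. 16, 23 and 24 yields

$$
\frac{31}{64}\,\varepsilon p\le\frac{E(S)}4+\frac{6L}{\beta}\sqrt{\frac{p\,E(S)}{r}}. \tag{25}
$$

By Eq. 20 and $k\rho\le p$, the right-hand side is at most

$$
\frac{37L}{\beta r}\sqrt{pk\rho}=37\cdot256\cdot10^{-9/2}\,\varepsilon p<0.3\,\varepsilon p.
$$

This contradicts Eq. 25 and proves Theorem 1. ∎

## B Definiteness for Gaussian designs

Gordon's comparison theorem [20] is used in the following form. Let $X_{ij}$ and $Y_{ij}$ be finite centred Gaussian arrays with

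$$
E(X_{ij}X_{i'j'})\ge E(Y_{ij}Y_{i'j'}),
$$

where equality holds whenever $i=i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(Y_{ij}-c_{ij})$. The next lemma is a standard type of application.

**Lemma 2.** *For fixed numbers $u_e>-1$ and the Gaussian design in dimension $p$,*

$$
\Pr\left(H(u)\not\succ0\right)\le2\Pr\left(\sum_e\frac{u_e}{1+u_e}\,g_e^2\le|g'|^2\right), \tag{26}
$$

*where $g\in\mathbb R^N$ and $g'\in\mathbb R^p$ are independent standard Gaussian vectors.*

*Proof.* Let $V$ be the matrix with rows $v_e^T$, and let $\mathcal S=\{s\in\mathbb R^N:\sum_eu_es_e^2\le0\}$. Definiteness fails exactly when $d=\min_{|\xi|=1}\operatorname{dist}(V\xi,\mathcal S)$ vanishes.

Use the indices $i=(\xi,s)$ with $|\xi|=1$ and $s\in\mathcal S$, and $j=a$ with $a$ a unit vector in $\mathbb R^N$. With a further independent standard Gaussian $g_0$, set

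$$
X_{ij}=a^TV\xi+g_0,\qquad Y_{ij}=a\cdot g+\xi\cdot g',\qquad c_{ij}=a\cdot s.
$$

The difference of the covariances is $(1-a\cdot a')(1-\xi\cdot\xi')\ge0$, and it vanishes for $i=i'$. Apply Gordon's theorem and take monotone limits along countable dense index sets, first in $j$ and then in $i$. This shows that $d+g_0$ stochastically dominates $\operatorname{dist}(g,\mathcal S)-|g'|$. Hence

$$
\tfrac12\Pr(d=0)\le\Pr(d+g_0\le0)\le\Pr\left(\operatorname{dist}(g,\mathcal S)\le|g'|\right).
$$

Equation 26 now follows from

$$
\operatorname{dist}(g,\mathcal S)^2\ge\min_{s\in\mathbb R^N}\Big(|g-s|^2+\sum_eu_es_e^2\Big)=\sum_e\frac{u_e}{1+u_e}\,g_e^2.\qquad∎
$$

*Proof of Theorem 2.* Apply Lemma 2 conditionally on the $y_e$, with $u_e=w_e^*(y_e)$ and $p=N_P$. Then $u_e/(1+u_e)$ is the function $h_e$ of Eq. 8, and $|h_e|\le\beta^{-1/2}$.

For $|x|\le1/2$ one has $(1+x)^{-1/2}\le1-x/2+x^2$. For $0<\theta\le\sqrt\beta/4$, Markov's inequality and Eq. 8 therefore give

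$$
\Pr\Big(\sum_eh_eg_e^2\le|g'|^2\Big)\le(1-2\theta)^{-p/2}\prod_eE\left[(1+2\theta h_e)^{-1/2}\right]\le\exp\left(-\theta(K-p)+4\theta^2(K+p)\right).
$$

The exponent is at most $-\theta\varepsilon K+8\theta^2K$. For $\theta=\sqrt\beta\,\varepsilon/16$ this is at most $-\sqrt\beta\,\varepsilon^2K/32$. ∎

## C Threshold for a given weight function

*Proof of Theorem 3(a).* Theorem 1 allows $b_e$ to be any density satisfying Eqs. 3 and 5, whether or not it describes the actual background. It thus suffices to construct such a density $b$ with $1-B^2$ arbitrarily close to, or below, $\gamma(w)$.

The function $F$ is concave, with $F'(t)=E\left(w/(1+tw)^2\right)$ and $F'(0)>0$. Fix $0<\delta<1$ and distinguish two cases.

- If $F'$ vanishes in $(0,t_{\max})$, let $t$ be that zero and set $\eta=0$.
- Otherwise $F'>0$ throughout. Choose $t\in((1-\delta)t_{\max},t_{\max})$. The set $\{1+tw\le\delta\}$ has positive probability, and $-tw\ge1-\delta$ on it. Let $\eta$ be the positive multiple of its indicator for which $E(w\eta)=-F'(t)$. Then $(1-\delta)E(\eta)\le tF'(t)\le F(t)<1$.

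In both cases $E((1+tw)\eta)\le\delta'$, where $\delta'=\delta/(1-\delta)$. Define the probability density

$$
b=\frac fC\left[\frac1{(1+tw)^2}+\eta\right],
$$

with normalising constant $C$. By construction $\int wb\,\mathrm dy=0$. The ratio $b/f$ is bounded above and below, so Eq. 5 holds with constants independent of $N$. Furthermore,

$$
C=C\int(1+tw)\,b\,\mathrm dy\le1-F(t)+\delta',\qquad B=\int\sqrt{fb}\,\mathrm dy\ge\frac{1-F(t)}{\sqrt C}.
$$

These imply $1-B^2\le F(t)+\delta'\le\gamma(w)+\delta'$, which is less than $\gamma$ for small $\delta$.

Theorem 1 therefore applies for large $N$, with $\varepsilon$ fixed and $\rho$ of order $N$. The left-hand side of Eq. 6 is $o(N)$ in probability, which proves the claim. ∎

*Proof of Theorem 3(b).* Choose $t\in(0,t_{\max})$ with $F(t)>\gamma$. For small $\delta>0$, the function $u=t(w-\delta)$ stays a positive distance above $-1$ and satisfies $E(u/(1+u))>\gamma$. Lemma 2 and the law of large numbers give $\Pr(H(u)\succ0)\to1$. With probability tending to one, $t\hat w_e\ge u(y_e)$ for all $e$, and then $tH(\hat w)\succeq H(u)$. ∎
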